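# A Short Proof of Worst-Case Optimality in Multi-Armed Gaussian Best Arm Identification with a Fixed Budget

Claude

*Autonomous unpublished manuscript*

## Abstract

This study revisits the main theorem of Kato (2023) on fixed-budget best arm identification (BAI) with Gaussian outcomes of known variances. The theorem bounds the worst-case probability of misidentification of every consistent and asymptotically invariant strategy, and shows that a generalized Neyman allocation attains the bound when all gaps are equal. We give a short, self-contained proof. The lower bound uses one explicit shift of two means and one application of Jensen's inequality, and the upper bound is a Gaussian tail estimate. The argument also strengthens the theorem: the bounds match for every range of gaps. Finally, we examine the additional claim that asymptotic invariance can be dropped. It is true for two arms and false for three or more, whatever the variances.

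## 1 Introduction

In fixed-budget BAI, an experimenter divides a prescribed number of observations among several *arms* and then names the arm believed to have the largest mean (Audibert et al., 2010). For two Gaussian arms, sampling in proportion to the standard deviations (Neyman, 1934) gives the best exponential rate of error (Kaufmann et al., 2016). Kato (2023) extends this rule to many arms under a worst-case criterion. Our purpose is to prove that result by elementary means. The statements are in Section 4, and the two bounds are proved in Sections 5.2 and 5.3. Neither proof depends on the appendices.

## 2 Problem Setting

There are $K\ge2$ arms, indexed by $[K]=\{1,\dots,K\}$, and a budget of $T$ rounds.

**Potential outcomes.** Let $\mathcal P$ be the set of laws $P$ of $(Y^1,\dots,Y^K)$ with finite means $\mu_a(P)$ and a unique best arm $a^*(P)=\arg\max_a\mu_a(P)$. The gap of arm $b$ is $\Delta_b(P)=\mu_{a^*(P)}(P)-\mu_b(P)$. Fix known variances $\sigma_1^2,\dots,\sigma_K^2>0$ and constants $0<\underline\Delta\le\overline\Delta<\infty$. Let $\mathcal P^{\rm G}$ consist of the Gaussian laws in $\mathcal P$ that have these variances and satisfy
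$$\underline\Delta\le\Delta_b(P)\le\overline\Delta\qquad\text{for all }b\ne a^*(P).$$
This is the set $\bigcup_{a^*}\mathcal P^{\rm G}(a^*,\underline\Delta,\overline\Delta)$ of Kato (2023).

**Experiment and strategy.** In round $t$, a fresh vector $(Y^1_t,\dots,Y^K_t)$ is drawn from $P$. A strategy $\pi$ selects $A_t$ as a measurable function of the earlier observations and sees only $Y_t=Y_t^{A_t}$. After round $T$, it recommends an arm $\widehat a_T$ as a function of all its observations. Both rules may depend on $T$.

**Probability of misidentification.** We measure performance by
$$R^\pi_T(P)=-\frac1T\log\mathbb P_P\big(\widehat a_T\ne a^*(P)\big).$$
The terms "lower bound" and "upper bound" refer to the probability, so the inequalities for $R^\pi_T$ point the other way.

**Notation.** Let $\mathcal W=\{w\in(0,1)^K:\sum_aw(a)=1\}$, and set
$$\Omega^{a,b}(w)=\frac{\sigma_a^2}{w(a)}+\frac{\sigma_b^2}{w(b)},\qquad V=\min_{w\in\mathcal W}\ \max_{a\ne b}\ \Omega^{a,b}(w).\tag{1}$$
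The minimum exists because the objective is continuous and diverges at the boundary of $\mathcal W$. The expected share of arm $a$ is
$$\kappa_{T,P}(a)=\frac1T\sum_{t=1}^T\mathbb P_P(A_t=a).$$

## 3 Questions about Optimal Strategies and Their Proofs

### 3.1 Information-theoretic Lower Bounds

Kaufmann et al. (2016) derive lower bounds for the following class.

**Definition 3.1 (Consistent strategy).** A strategy belongs to $\Pi^{\rm cons}$ if $\mathbb P_P(\widehat a_T=a^*(P))\to1$ for every $P\in\mathcal P$.

Their tool is a transportation lemma for the Kullback–Leibler (KL) divergence. Garivier et al. (2019) give a short derivation of it from the chain rule and the data-processing inequality. To apply it, one bounds a binary KL divergence from below and then minimizes a weighted sum of divergences over all laws with a different best arm.

### 3.2 Asymptotically Invariant Strategies

The weights in that sum are the expected shares under the alternative law. Kato (2023) controls them through the following condition.

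**Definition 3.2 (Asymptotically invariant strategy).** A strategy belongs to $\Pi^{\rm inv}$ if there is $w^\pi\in\mathcal W$ such that $\kappa_{T,P}\to w^\pi$ for every $P\in\mathcal P$.

Such a strategy may be adaptive and may use any recommendation rule. The large-deviation formula of Glynn and Juneja (2004), which concerns deterministic sampling and the empirical best arm, therefore does not cover this class.

### 3.3 Questions

**Question 1.** Can worst-case optimality be proved without the transportation lemma and the minimization over alternatives?

**Question 2.** Does optimality require $\overline\Delta-\underline\Delta\to0$?

**Question 3.** Does optimality require asymptotic invariance?

## 4 Main Results: Worst-Case Optimality for Every Range of Gaps

This section states the lower bound, recalls the strategy, and shows that the two match. In our notation, the constants of Kato (2023) are
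$$\mathrm{LowerBound}(\overline\Delta)=\frac{\overline\Delta^2}{2V},\qquad\mathrm{UpperBound}(\underline\Delta)=\frac{\underline\Delta^2}{2V}.$$
The statements there leave the index of the suboptimal arm free. We minimize over it, as that paper does in its allocation rule and its proofs.

### 4.1 Worst-case Lower Bound

**Theorem 4.1 (Worst-case lower bound).** Every $\pi\in\Pi^{\rm cons}\cap\Pi^{\rm inv}$ satisfies
$$\inf_{P\in\mathcal P^{\rm G}}\limsup_{T\to\infty}R^\pi_T(P)\le\frac{\underline\Delta^2}{2V}.$$

The proof is in Section 5.2. Theorem 4.1 of Kato (2023) has the same hypothesis, with the larger constant $\overline\Delta$ in the conclusion.

### 4.2 The GNA-EBA Strategy

**Allocation rule: Generalized Neyman Allocation (GNA).** Let $w^{\rm GNA}$ attain the minimum in (1). Arm $a$ receives the rounds $t$ with
$$\Big\lceil T\sum_{c<a}w^{\rm GNA}(c)\Big\rceil<t\le\Big\lceil T\sum_{c\le a}w^{\rm GNA}(c)\Big\rceil.$$

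**Recommendation rule: Empirical Best Arm (EBA).** Recommend a maximizer of
$$\widehat\mu_a=\frac{1}{\lceil w^{\rm GNA}(a)T\rceil}\sum_{t:A_t=a}Y_t.$$

Arm $a$ receives a deterministic number $w^{\rm GNA}(a)T+O(1)$ of rounds. The strategy is thus asymptotically invariant, and it is consistent by the law of large numbers.

### 4.3 Probability of Misidentification of the GNA-EBA Strategy

**Theorem 4.2 (Upper bound).** For every $P\in\mathcal P^{\rm G}$, with $a=a^*(P)$,
$$\liminf_{T\to\infty}R^{\rm GNA}_T(P)\ge\min_{b\ne a}\frac{\Delta_b(P)^2}{2\Omega^{a,b}(w^{\rm GNA})}\ge\frac{\underline\Delta^2}{2V}.$$

The proof is in Section 5.3. This statement contains Theorems 4.2 and 4.3 of Kato (2023).

### 4.4 Worst-case Asymptotic Optimality

**Theorem 4.3 (Worst-case optimality).** For all $0<\underline\Delta\le\overline\Delta<\infty$,
$$\max_{\pi\in\Pi^{\rm cons}\cap\Pi^{\rm inv}}\ \inf_{P\in\mathcal P^{\rm G}}\limsup_{T\to\infty}R^\pi_T(P)=\frac{\underline\Delta^2}{2V}=\inf_{P\in\mathcal P^{\rm G}}\liminf_{T\to\infty}R^{\rm GNA}_T(P).$$

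*Proof.* The GNA-EBA strategy belongs to $\Pi^{\rm cons}\cap\Pi^{\rm inv}$. Combine Theorems 4.1 and 4.2. ∎

The case $\underline\Delta=\overline\Delta$ is the matching result in Theorem 4.4 of Kato (2023), for the strategy class of that paper's lower bound. In general, its two constants differ by $(\overline\Delta^2-\underline\Delta^2)/(2V)$, which vanishes as the gap bounds approach a common value. Theorem 4.3 shows that optimality holds without this limit, which answers Question 2.

### 4.5 Discussion

**Comparison with existing proofs.** The shortest route we know in the literature combines the transportation lemma with the Gaussian formula for a static allocation. Recent statements of these two ingredients are Lemma 1 of Li and Wan (2026) and Lemma 1 of Goldberger (2026). Table 1 compares that route with ours.

| Step | Existing route | Section 5.2 |
|---|---|---|
| Expected log-likelihood ratio | Chain rule | The same computation, in (3) |
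| Passage to the error probability | Data processing, then a bound on the binary KL divergence | One use of Jensen's inequality, in (2) |
| Choice of the alternative | Infimum over all alternatives, reduction to two arms, quadratic minimization | One explicit shift |

*Table 1: Steps in the proof of the lower bound.*

The devices we use are classical. The shift is the exponential tilt of Cramér (1938). The Jensen step is the easy half of the variational formula of Donsker and Varadhan (1975), often called the entropy inequality. The simplification comes from fixing the hard instance first and applying these devices directly to it.

**The allocation in closed form.** Kato (2023) leaves $w^{\rm GNA}$ to numerical computation when $K\ge3$. The theorems above do not need its value, but it is explicit. The proof is in Appendix B.

**Proposition 4.4 (Closed form).** Label the arms so that $\sigma_1$ is largest. Put $S=\sum_{c\ge2}\sigma_c^2$ and $\rho=\max\{1,\sigma_1/\sqrt S\}$. The minimizer in (1) is unique, and
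$$w^{\rm GNA}\propto\Big(\frac{\sigma_1^2}{\rho},\sigma_2^2,\dots,\sigma_K^2\Big),\qquad V=\begin{cases}2(\sigma_1^2+S)&\text{if }\sigma_1^2\le S,\\ (\sigma_1+\sqrt S)^2&\text{if }\sigma_1^2>S.\end{cases}$$

## 5 Intuition behind the Lower Bound and the Proofs of Theorems 4.1 and 4.2

### 5.1 Shifting Two Means

Under shares $w$, the sample mean of arm $c$ has variance about $v_c/T$, where $v_c=\sigma_c^2/w(c)$. We take the two noisiest arms and move their means toward each other at speeds $v_a$ and $v_b$ until they cross.

These speeds are suggested by the Cauchy–Schwarz inequality
$$\frac{x^2}{v_a}+\frac{y^2}{v_b}\ge\frac{(x+y)^2}{v_a+v_b},$$
which is an equality when $x:y=v_a:v_b$. This also identifies the quantity $\Gamma^*(P,w)$ of Kato (2023) with $\min_{b\ne a^*}\Delta_b(P)^2/(2\Omega^{a^*,b}(w))$. The proof itself need not check that the shift is the best one, because the matching upper bound shows it.

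### 5.2 Proof of Theorem 4.1

Write $\Delta=\underline\Delta$ and $v_c=\sigma_c^2/w^\pi(c)$. By (1), there are arms $a\ne b$ with $\Omega:=v_a+v_b\ge V$. Let $P\in\mathcal P^{\rm G}$ have mean $\Delta$ at arm $a$ and mean $0$ at every other arm.

Fix $\lambda>\Delta/\Omega$. Obtain $Q$ from $P$ by lowering the mean of $a$ by $\lambda v_a$ and raising the mean of $b$ by $\lambda v_b$. Since $\lambda v_b>\max\{0,\Delta-\lambda v_a\}$, arm $b$ is the unique best arm of $Q$. By consistency, the event $E=\{\widehat a_T\ne a\}$ satisfies $\mathbb P_Q(E)\to1$.

Let $f_c$ and $g_c$ be the densities of arm $c$ under $P$ and $Q$. Each $A_t$ is a function of the earlier observations, so $(Y_1,\dots,Y_T)$ has the positive densities $\prod_tf_{A_t}(y_t)$ and $\prod_tg_{A_t}(y_t)$. Their log-ratio is
$$L=\sum_{t=1}^T\log\frac{g_{A_t}(Y_t)}{f_{A_t}(Y_t)}.$$
For large $T$ we have $\mathbb P_Q(E)>0$, and hence $\mathbb P_P(E)>0$. Put $x=-\log\mathbb P_P(E)=TR^\pi_T(P)$. Jensen's inequality gives
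$$e^{x\mathbb P_Q(E)-\mathbb E_Q[L]}\le\mathbb E_Q\big[e^{x\mathbf 1_E-L}\big]=\mathbb E_P\big[e^{x\mathbf 1_E}\big]=2-\mathbb P_P(E)\le2.\tag{2}$$

If the mean of arm $c$ was shifted by $d$, a round with $A_t=c$ contributes
$$\frac{d\,(Y_t-\mu_c(Q))}{\sigma_c^2}+\frac{d^2}{2\sigma_c^2}$$
to $L$. Under $Q$, the first term has mean zero given the past. Invariance therefore gives
$$\frac{\mathbb E_Q[L]}T=\sum_{c\in\{a,b\}}\kappa_{T,Q}(c)\frac{(\lambda v_c)^2}{2\sigma_c^2}\longrightarrow\frac{\lambda^2\Omega}2.\tag{3}$$

Take logarithms in (2) and divide by $T$. By (3) and $\mathbb P_Q(E)\to1$, we get $\limsup_TR^\pi_T(P)\le\lambda^2\Omega/2$. The law $P$ does not depend on $\lambda$, so letting $\lambda\downarrow\Delta/\Omega$ yields
$$\limsup_{T\to\infty}R^\pi_T(P)\le\frac{\Delta^2}{2\Omega}\le\frac{\Delta^2}{2V}.\qquad∎$$

This answers Question 1. The proof uses Definitions 3.1 and 3.2 only at Gaussian laws with the given variances.

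### 5.3 Proof of Theorem 4.2

Fix $b\ne a$. The two arms are observed in disjoint, deterministic sets of rounds. Hence $\widehat\mu_a-\widehat\mu_b$ is Gaussian, with mean $m_T\to\Delta_b(P)>0$ and a variance $s_T^2$ satisfying $Ts_T^2\to\Omega^{a,b}(w^{\rm GNA})\le V$. For large $T$, the Gaussian tail bound gives
$$\mathbb P_P(\widehat\mu_a\le\widehat\mu_b)\le e^{-m_T^2/(2s_T^2)}.$$
Misidentification requires one of these $K-1$ events, so a union bound finishes the proof. ∎

### 5.4 Relaxing the Strategy Class Restrictions

Kato (2023) states the lower bound for $\pi\in\Pi^{\rm cons}\cap\Pi^{\rm inv}$. Section 5.6 and Corollary 4.5 of that paper assert it for all of $\Pi^{\rm cons}$, and the supremum in its Theorem 4.4 is also written over $\Pi^{\rm cons}$. The next result shows that this extension holds only for two arms, which answers Question 3. The proof is in Appendix C.

**Proposition 5.1 (The role of invariance).**

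1. If $K=2$, Theorems 4.1 and 4.3 hold with $\Pi^{\rm cons}$ in place of $\Pi^{\rm cons}\cap\Pi^{\rm inv}$.
2. If $K\ge3$, there are $\pi\in\Pi^{\rm cons}$ and $0<V'<V$, both depending only on the variances, such that
$$\inf_{P\in\mathcal P^{\rm G}}\liminf_{T\to\infty}R^\pi_T(P)\ge\frac{\underline\Delta^2}{2V'}.$$
This exceeds $\mathrm{LowerBound}(\overline\Delta)$ whenever $\overline\Delta^2/\underline\Delta^2<V/V'$, and in particular when $\underline\Delta=\overline\Delta$.

For equal variances, part 2 follows from Imbens, Qin and Wager (2025). We adapt their idea of discarding one arm after a first batch.

## 6 Conclusion

The worst-case optimality of the GNA-EBA strategy among consistent and asymptotically invariant strategies follows from a shift of two means, Jensen's inequality and a Gaussian tail bound. The optimal rate is $\underline\Delta^2/(2V)$ for every $\overline\Delta$. With three or more arms, consistent strategies outside the invariant class can achieve a strictly larger rate. We have not determined the optimal rate in that larger class.

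## Appendix A Related Work

**Ranking and selection.** The worst case over instances with a minimum gap, and the equal-gap instance used in Section 5.2, go back to Bechhofer (1954). Bechhofer et al. (1991) study the optimal single-stage allocation for known unequal variances at finite sample sizes. Sampling in proportion to the variances is classical in this literature. The second case of Proposition 4.4 coincides with the allocation that Kato (2023) obtains when arm 1 is known to be best. We claim no priority for either allocation formula.

**Fixed-budget BAI.** Change-of-measure lower bounds for bandits go back to Lai and Robbins (1985). Part 1 of Proposition 5.1 is due to Kaufmann et al. (2016, Theorem 12). Degenne (2023) and Goldberger (2026) prove impossibility results for attaining the best static rate at every instance, which is a different criterion from ours. Kato (2024) studies a small-gap regime with a different constant and an adaptive allocation.

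## Appendix B Proof of Proposition 4.4

Fix $w\in\mathcal W$ and put $v_c=\sigma_c^2/w(c)$. Let $x=v_j$ be the largest of these numbers, and let $y=\max_{c\ne j}v_c$. Then $\max_{a\ne b}\Omega^{a,b}(w)=x+y$. Since $x\ge y$ and $\sigma_j\le\sigma_1$,
$$1=\sum_c\frac{\sigma_c^2}{v_c}\ge\frac{\sigma_j^2}x+\frac{\sigma_1^2+S-\sigma_j^2}y\ge\frac{\sigma_1^2}x+\frac Sy.$$
Multiply by $x+y$ and set $r=x/y\ge1$ to get
$$x+y\ge\sigma_1^2+S+\frac{\sigma_1^2}r+Sr.$$
On $[1,\infty)$, the right side has the unique minimizer $r=\rho$. Its value there is $(1+\rho)Z$, where $Z=\sigma_1^2/\rho+S$. The stated allocation has $v_1=\rho Z$ and $v_c=Z$ for $c\ge2$, so it attains this value. Thus $V=(1+\rho)Z$, which is the stated formula.

For uniqueness, equality requires $r=\rho$ and $v_c=y$ for all $c\ne j$. If $\rho>1$, it also requires $\sigma_j=\sigma_1$, which forces $j=1$ because $\sigma_1^2>S$. In either case $(v_c)$ is determined up to scale, and so $w$ is determined. ∎

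## Appendix C Proof of Proposition 5.1

**Two arms.** In Section 5.2, replace $w^\pi$ by $w(c)=\sigma_c/(\sigma_1+\sigma_2)$. Then $v_c^2/\sigma_c^2=(\sigma_1+\sigma_2)^2=\Omega$ for both arms. The two expected shares add to one, so the sum in (3) equals $\lambda^2\Omega/2$ for every strategy. Invariance was needed only in (3).

**Three or more arms.** Write
$$w=w^{\rm GNA},\qquad v_c=\frac{\sigma_c^2}{w(c)},\qquad u=\min_cv_c,\qquad m=\min_cw(c).$$
Fix $0<\varepsilon<u/(2V)$, so that
$$V':=\max\Big\{\frac{V-u/2}{1-\varepsilon},\ \frac V{1+\varepsilon m}\Big\}<V.$$
For large $T$, use the following strategy, breaking ties by index.

1. Sample each arm $c$ exactly $n_c=\lfloor(1-\varepsilon)w(c)T\rfloor$ times. Discard the arm $d$ with the smallest sample mean.
2. Bring each remaining arm $c$ up to $n'_c=\lfloor(1+\varepsilon m)w(c)T\rfloor$ samples. Recommend the remaining arm with the largest sample mean.

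Because $m\le w(d)$, the fraction of the budget used is at most
$$(1-\varepsilon)w(d)+(1+\varepsilon m)(1-w(d))\le1-\varepsilon w(d)+\varepsilon m\le1.$$
Unused rounds are spent on arm 1 and ignored.

We may generate the outcomes of each arm in advance as an i.i.d. sequence, independently across arms, and reveal them in order. This leaves the law of the observations unchanged. Let $X_c$ and $X'_c$ be the averages of the first $n_c$ and $n'_c$ terms for arm $c$. Both are defined whether or not $c$ is discarded.

Let $a=a^*(P)$, and fix two distinct arms $b,c\ne a$. If $a$ is discarded, then
$$X_a-\tfrac12(X_b+X_c)\le0.\tag{4}$$
If $a$ survives but is not recommended, then
$$X'_a-X'_j\le0\quad\text{for some }j\ne a.\tag{5}$$
For every $P\in\mathcal P$, the probabilities of (4) and (5) tend to zero by the law of large numbers. The strategy is therefore consistent.

For $P\in\mathcal P^{\rm G}$, the $K$ variables in (4) and (5) are Gaussian with means at least $\underline\Delta$. Averaging $v_a+v_b\le V$ and $v_a+v_c\le V$ gives $v_a+(v_b+v_c)/4\le V-u/2$. Hence their variances, multiplied by $T$, converge respectively to
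$$\frac{v_a+(v_b+v_c)/4}{1-\varepsilon}\le V'\qquad\text{and}\qquad\frac{v_a+v_j}{1+\varepsilon m}\le V'.$$
The Gaussian tail bound and a union bound give $\liminf_TR^\pi_T(P)\ge\underline\Delta^2/(2V')$. ∎

**Example.** Take three arms with unit variances, $\underline\Delta=\overline\Delta=\Delta$ and $\varepsilon=1/5$. Then $V=6$ and $V'=45/8$. The two-stage strategy has rate at least $4\Delta^2/45$, whereas the optimal rate in the invariant class is $\Delta^2/12$.
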